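# Context-Gated Retrieval at Strong Coupling: Sharp Thresholds for Self-Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Context-gated associative memory couples a layer of competing gates to softmax retrieval. Choraria et al. proved that this loop has a unique fixed point when its gain $g=\beta\lambda^2$ is less than twice the stability margin of the gates, and left convergence open. Their condition, like its spectral refinement by Wang, takes no account of the query or the context. We determine how these inputs govern uniqueness, uniformly in the number $N$ of memories. For every memory bank and every input, $N+1$ evaluations of the self-consistent map decide whether there is one stable state or several, up to a constant factor depending only on the margin. For a class of banks that includes random overcomplete ones, we locate the boundary of fixed-point uniqueness to relative error $O(1/g)$ for all inputs. For bounded inputs and every bank with gate operator $A$, uniqueness is lost at $g\max_i(A^{-1})_{ii}=(1+o(1))\ln N$, which exceeds the known range by an unbounded factor. We also prove that every trajectory converges, at every coupling and for all time constants.

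## 1 Introduction

Associative memories store patterns as minima of an energy [3], and their modern form retrieves them through softmax attention [4]. Working in the modular framework of Krotov [5], Choraria et al. [1] added a gate circuit through which context acts on recall. Their main result [1, Theorem 3.4] reduces the equilibria of the gate-retrieval loop to a softmax fixed-point equation. It shows that the solution is unique if $\beta\lambda^2<2\eta_{\min}$, where $\eta_{\min}\le1$ is the smallest eigenvalue of the gate operator.

This guarantee only covers weak feedback. It does not improve when the context clearly singles out one memory, or when the bank is so large that no memory can sustain itself. Wang [2] projected the feedback onto the tangent space of the simplex and showed that the constant $2$ is then optimal. We go beyond this constant by asking which inputs give a unique retrieval state at a given coupling. Our contributions are the following.

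1. **A Two-Sided Criterion.** We classify the stable states and give matching conditions for one versus several of them, for all banks and inputs (Theorem 3.2).
2. **Exact Thresholds.** We find the asymptotically exact boundary of fixed-point uniqueness for all inputs on *acute* banks (Theorem 3.3), and for spread-out inputs on all banks (Theorem 3.4).
3. **Global Convergence.** We prove convergence from arbitrary initial states, which [1] lists as open. The rate is exponential in a region containing those of [1, 2] (Theorem 3.1).

## 2 Related Work

**Softmax Fixed Points.** The strongest earlier uniqueness condition we know for this equation is $g\|\Pi A^{-1}\Pi\|<2$, where $\Pi$ projects onto $\mathbf 1^\perp$ [2]. At the opposite extreme, Cianfanelli and Como [6] show that strict equilibria of a fixed population game give stable logit equilibria as the noise vanishes. Our results are two-sided and uniform in $N$, so they include the regime where the entropy $\ln N$ competes with the gain.

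**Mean-Field Potts Models.** Without gate competition, the fixed points are those of the Curie–Weiss–Potts model. Its spinodal point and landscape in zero field are studied in [7, 8], and the three-state model in a general field in [9]. Theorem 3.4 recovers the large-$N$ spinodal as a special case and assumes no symmetry of the interaction.

**Hopfield Landscapes & Gaussian Mixtures.** The invariant-ball argument for retrieval states comes from [4]. The local stability test appears in [10] for the reduced dynamics. Nguyen [11] uses the same covariance test to locate the modes of a Gaussian mixture, and gives sufficient conditions for one mode per component. Our convergence proof combines the energy of [5] with the Łojasiewicz method [13], which Villatoro [12] applied to discretized Hopfield dynamics. Lemma B.2 uses the improvement paths of potential games [15].

## 3 Theory

### 3.1 Construction

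Let $Z=[\zeta^1,\dots,\zeta^N]$ hold $N\ge2$ unit-norm memories in $\mathbb R^d$. The gate operator is $A=(1-\alpha)I+\alpha Z^\top Z$ with $\alpha\ge0$. For a context $c$ and a query $q$, put $u=W_{h_1}c$ and $b=Z^\top q$. The gate-retrieval subsystem of [1] is

$$
\tau_s\dot s=u-As+\lambda p,\qquad \tau_r\dot r=b+\lambda s-r,\qquad p=\operatorname{softmax}(\beta r), \tag{1}
$$

with $\tau_s,\tau_r,\beta,\lambda>0$. As in [1], the gates are subcritical. We fix $\eta\in(0,1]$ and assume $A\succeq\eta I$ throughout. For $\alpha<1$, the value $\eta=1-\alpha$ works for every bank. Write

$$
g=\beta\lambda^2,\qquad M=A^{-1},\qquad J=gM,\qquad h=\beta(b+\lambda Mu).
$$

Setting the derivatives in (1) to zero gives $s=M(u+\lambda p)$ and $r=b+\lambda s$. Hence equilibria correspond one-to-one to fixed points of

$$
\Phi(x)=\operatorname{softmax}(h+Jx),\qquad x\in\mathbb R^N .
$$

The distribution $\pi=\Phi(0)$ is the *first-order retrieval*, in which feedback is omitted.

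Let $\Sigma(p)=\operatorname{diag}(p)-pp^\top$. We call a fixed point **stable** if $g\Sigma(p)\preceq A$, and an **attractor** if $g\Sigma(p)\prec A$. Attractors are locally exponentially stable for (1), and fixed points that are not stable are linearly unstable (Lemma A.1).

Norms are Euclidean unless marked. We write $e_1,\dots,e_N$ for the standard basis and set $e_0=0$.

### 3.2 Analysis

We first connect fixed points to trajectories. For positive distributions, define

$$
\mathcal D(y,p)=\sum_i(y_i-p_i)\ln\frac{y_i}{p_i},\qquad 
\gamma(p)=\inf_{y\ne p}\frac{\mathcal D(y,p)}{(y-p)^\top M(y-p)} .
$$

**Theorem 3.1 (Global Convergence).**

**(i)** *Every trajectory of (1) converges to a fixed point. For Lebesgue-almost every initial state, the limit is stable.*

**(ii)** *Suppose a fixed point $p^*$ satisfies $g<\gamma(p^*)$. Then it is the only fixed point, and $V=\frac{\beta\tau_s}{2}\|s-s^*\|^2+\tau_r\,\mathrm{KL}(p^*\|p)$ satisfies*

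$$
V(t)\le V(0)\exp\!\Big(-\big(1-\sqrt{g/\gamma(p^*)}\big)\min\{2\eta/\tau_s,\,1/\tau_r\}\,t\Big).
$$

*Moreover, $\gamma(p)\ge 2/\|\Pi M\Pi\|\ge2\eta_{\min}$ for every $p$.*

The proof is in Appendix B.1. The last inequality shows that part (ii) contains the uniqueness conditions of [1, 2].

To reach strong coupling, we use the fact that $A$ has unit diagonal. Define the **residuals**

$$
\rho_a=\|\Phi(e_a)-e_a\|,\qquad a=0,1,\dots,N,
$$

and let $\rho_{(2)}$ be the second smallest, counted with multiplicity. For $i\ge1$, $\rho_i$ is the error after one update from perfect recall of memory $i$. The residual $\rho_0=\|\pi\|$ measures how concentrated the first-order retrieval is.

**Theorem 3.2 (Self-Consistent Retrieval at Strong Coupling).** *There is a constant $C=C(\eta)$ such that the following hold for all $N$, all banks and all inputs.*

**(i) Classification.** *If $g>6$, every stable fixed point satisfies $\|p-e_a\|_\infty\le2/g$ for exactly one $a\in\{0,\dots,N\}$, called its type. For each $i\ge1$, at most one stable fixed point has type $i$.*

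**(ii) Multistability.** *If $g\rho_a<\eta/(2\mathrm e)$, there is an attractor within distance $\mathrm e\rho_a$ of $e_a$. If $g\ge\eta$ and $g\rho_{(2)}<\eta/(2\mathrm e)$, there are at least two attractors.*

**(iii) Monostability.** *If $g\rho_{(2)}>C$, there is exactly one stable fixed point, and almost every trajectory converges to it.*

The main difficulty is that many weakly active memories can act together to create stable states of type $0$. A fourth-moment argument shows that two such states require a large group of memories of comparable weight. A counting argument shows that any such group makes many residuals small. The details are in Appendix B.2.

Under a geometric condition, we can close the constant-factor gap and exclude unstable fixed points too. For $\theta\in(0,1]$, call the bank **$\theta$-acute** if

$$
(e_i-e_a)^\top M(e_i-e_{a'})\ge\theta\qquad\text{for all } i\ge1 \text{ and } a,a'\in\{0,\dots,N\}\setminus\{i\}.
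$$

For $i\ge1$ and memories $j,k\ne i$, set

$$
w^i_j=\frac{\Phi(e_i)_j}{\Phi(e_i)_i},\qquad J^i_{jk}=(e_j-e_i)^\top J(e_k-e_i).
$$

Define the **loads**

$$
\chi_0=\mathrm e\max_jJ_{jj}\pi_j,\qquad 
\chi_i=\inf_{y\in(0,\infty)^{N-1}}\ \max_{j\ne i}\frac{w^i_j\exp((J^iy)_j)}{y_j},
$$

and let $\chi_{(2)}$ be the second smallest. For $i\ge1$, $\ln\chi_i$ is the value of a convex program.

**Theorem 3.3 (Exact Boundary).** *There are constants $C$ and $g_0$, depending only on $\eta$ and $\theta$, such that the following hold for every $\theta$-acute bank, every input and every $g\ge g_0$.*

**(i)** *If $\chi_{(2)}>1+C/g$, the fixed point is unique and attracts every trajectory.*

**(ii)** *If $\chi_{(2)}<1-C/g$, there are at least two attractors.*

The proof, in Appendix B.3, shows that a memory with non-negligible mass at any fixed point has load at most $1+O(1/g)$.

When the first-order retrieval is spread out, acuteness is unnecessary and the threshold has a closed form. With $\pi$ evaluated at the given $\beta$ and $\lambda$, put

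$$
L_i=\ln\frac1{\pi_i},\qquad L=\min_iL_i,\qquad R=\max_iL_i-L,\qquad 
g_c=\min_i\frac{L_i+\ln L_i+1}{M_{ii}} .
$$

**Theorem 3.4 (Critical Coupling).** *There are constants $C$ and $L_0$, depending only on $\eta$, such that the following hold for every bank and every input with $L\ge L_0$.*

**(i)** *If $g\le g_c-C/L$, the fixed point is unique and the exponential bound of Theorem 3.1(ii) applies.*

**(ii)** *If $g\ge g_c+C(\ln L)/L$ and $R\le g/8$, there are at least two attractors.*

**Corollary 3.5 (Bounded Inputs).** *Let $W_{h_1}=Z^\top P$, as in [1, Section 4]. Fix $\alpha<1$, $\beta$, and bounds on $\|q\|$ and $\|Pc\|$. There is a constant $C$ such that, for all large $N$ and every bank in every dimension, the fixed point is unique if*

$$
\beta\lambda^2\max_i(A^{-1})_{ii}\le\ln N-C\sqrt{\ln N}.
$$

*There are at least two attractors if the left side is at least $\ln N+C\sqrt{\ln N}$.*

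Both proofs are in Appendix B.4. The true threshold therefore grows with the size of the bank. It is set by the largest diagonal entry of $A^{-1}$, whereas the earlier conditions use its largest eigenvalue.

### 3.3 Examples

**Acute Banks.** For $\alpha<1$, the Woodbury identity gives

$$
M=\frac{I-H}{1-\alpha},\qquad H=\alpha Z^\top\big((1-\alpha)I+\alpha ZZ^\top\big)^{-1}Z\succeq0 .
$$

We have $H_{ii}\le\alpha$, because $M_{ii}\ge1/A_{ii}=1$. We also have $H_{ii}\le1/\lambda_{\min}(ZZ^\top)$. Since $(e_i-e_a)^\top(e_i-e_{a'})\ge1$, Cauchy–Schwarz for $H$ shows that the bank is $\theta$-acute with $\theta=1-4\max_iH_{ii}$, whenever this is positive.

So *every* bank is acute when $\alpha<1/4$, which covers the value $\alpha=0.1$ used in the separation experiment of [1].

For independent uniform memories on the sphere, $\lambda_{\min}(ZZ^\top)\ge N/(4d)$ with probability $1-2\mathrm e^{-\Omega(N)}$, once $N/d$ exceeds a large absolute constant [16, Theorem 4.6.1]. Such banks are $\frac12$-acute for all $\alpha<1$.

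**Unstable Fixed Points in General Banks.** The word "stable" cannot be dropped from Theorem 3.2(iii). Let $\Gamma$ be the $5\times5$ circulant with first row $(13,8,0,0,8)$. Its eigenvalues $13+16\cos(2\pi k/5)$ are positive. Hence $A=\Gamma^{-1}/(\Gamma^{-1})_{11}$ is the gate operator, at $\alpha=1$, of five linearly independent unit memories.

Then $J=T\Gamma$ with $T$ proportional to $g$, and we can choose the inputs so that $h=T(0,5.1,10.2,5.1,0)$. As $T\to\infty$, the images of $e_0,\dots,e_5$ under $\Phi$ tend to $e_3,e_2,e_3,e_3,e_3,e_4$. Thus $\rho_{(2)}\to1$, and the only stable state is near $e_3$.

However, the logits at $m=(e_1+e_5)/2$ are $T(10.5,9.1,10.2,9.1,10.5)$. For large $T$, the distributions in a small closed ball around $m$ with $p_1=p_5$ and $p_2=p_4$ form a $\Phi$-invariant set. Brouwer's theorem gives a second fixed point there.

## 4 Connection to Transformers

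The language-model experiments of [1] take $\alpha=0$ and drop the feedback, so they compute $\pi$. Theorem 3.3 tells us how much feedback can be restored before the output depends on the initial state.

At $\alpha=0$ we have $\eta=\theta=1$. Inequality (8) below gives

$$
\mathrm e\le\frac{\chi_i}{g\,\mathrm e^{-g}(1-\pi_i)/\pi_i}\le2\mathrm e\qquad(i\ge1).
$$

Order the memories so that $\pi_1\ge\pi_2\ge\cdots$. Assume $g$ is large and $\pi_1\ge1/g$, so that $\chi_0\ge\mathrm e$. With $\Lambda=\ln\frac{1-\pi_2}{\pi_2}$, we obtain

$$
g-\ln g\le\Lambda\ \Rightarrow\ \text{a unique fixed point},\qquad 
g-\ln g\ge\Lambda+2\ \Rightarrow\ \text{at least two attractors}.
$$

Since $\Lambda\ge\ln(\pi_1/\pi_2)$, the admissible gain grows at least linearly with the logit gap between the top two candidates, whatever the vocabulary size.

## 5 Discussion

At strong coupling, a stable state of the gated memory is either diffuse or concentrated on one memory. Whether several such states coexist can be read from one update at each of $N+1$ points. Large banks and decisive contexts both preserve uniqueness far outside the contraction regime.

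**Limitations and Future Work.** Our constants depend on $\eta$, so the thresholds are not uniform as the gates approach criticality. The constant in Theorem 3.2(iii) is very large for small $\eta$, and we have not optimized it. For non-acute banks with general inputs, we characterize uniqueness only among stable states, and only up to that constant. As in [1, Theorem 3.4], the query and context are held fixed.

## Appendix A: Preliminaries

Let $\Delta$ be the probability simplex and put $\kappa=g/\eta$. Then $\|J\|\le\kappa$, so each row of $J$ has norm at most $\kappa$. Adding a constant to $h$ does not change $\Phi$, so we take $h_i=\ln\pi_i$. Implied constants and the word "large" depend only on $\eta$, and also on $\theta$ in Appendix B.3. We often use $\|w\|^2\le\|w\|_\infty$ for nonnegative vectors $w$ of total mass at most one.

**Unit diagonal.** Cauchy–Schwarz gives $v_i^2\le A_{ii}\,v^\top Mv$. Hence

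$$
v^\top Jv\ge g\|v\|_\infty^2,\qquad J_{ii}\ge g,\qquad J_{ii}+J_{jj}-2J_{ij}\ge g\quad(i\ne j). \tag{2}
$$

**Comparison.** Two coordinates of $J(x-x')$ differ by at most $\sqrt2\kappa\|x-x'\|$. Also, each coordinate of $\Phi(x)-e_a$ is, up to sign, a sum of coordinates of $\Phi(x)$. Therefore

$$
\Phi(x)_j\le\mathrm e^{\sqrt2\kappa\|x-x'\|}\Phi(x')_j,\qquad 
\|\Phi(x)-e_a\|\le\mathrm e^{\sqrt2\kappa\|x-x'\|}\|\Phi(x')-e_a\|. \tag{3}
$$

**Covariance.** A variance is at most the second moment about any point, so

$$
\Sigma(p)\preceq\operatorname{diag}(p),\qquad 
\Sigma(p)\preceq\sum_{j\ne i}p_j(e_j-e_i)(e_j-e_i)^\top\preceq2(1-p_i)I. \tag{4}
$$

A fixed point is an attractor exactly when $\|J^{1/2}\Sigma(p)J^{1/2}\|<1$. If $p=te_i+w$ with $w_i=0$, expanding $\Sigma(p)$ gives

$$
\|J^{1/2}\Sigma(p)J^{1/2}\|\le t(1-t)J_{ii}+4\kappa\|w\|. \tag{5}
$$

**Divergence.** For $x,y>0$, the mean value theorem gives

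$$
(x-y)\ln(x/y)\ge(x-y)^2/\max\{x,y\}. \tag{6}
$$

**Lemma A.1.** *At an attractor, all eigenvalues of the Jacobian of (1) have negative real part. At a fixed point that is not stable, the Jacobian has a positive eigenvalue.*

*Proof.* Eliminating the $s$-component of an eigenvector shows that $z$ is an eigenvalue exactly when

$$
(\tau_rz+1)(\tau_szI+A)-g\Sigma(p)
$$

is singular. If $g\Sigma\not\preceq A$, this symmetric matrix has a negative eigenvalue at $z=0$ and is positive definite for large real $z$. It is therefore singular at some $z>0$.

If $g\Sigma\prec A$, a complex unit null vector $v$ gives $(\tau_rz+1)(\tau_sz+v^*Av)-g\,v^*\Sigma v=0$. This quadratic has positive coefficients, so $\operatorname{Re}z<0$. ∎

## Appendix B: Theoretical Proofs

### B.1 Proof of Theorem 3.1

**(i)** The vector field is smooth and globally Lipschitz. Since $A\succ0$ and $p$ is bounded, $s$ stays bounded, and hence so does $r$. The variable $z=(s,\Pi r)$ evolves autonomously. Consider the analytic function

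$$
E(z)=\tfrac12s^\top As-u^\top s-(b+\lambda s)^\top p+\beta^{-1}\sum_ip_i\ln p_i .
$$

Its gradients are $\nabla_sE=-\tau_s\dot s$ and $\nabla_rE=-\beta\tau_r\Sigma(p)\dot r$. Along a trajectory, $\min_ip_i$ is bounded away from zero, and $(\min_ip_i)\Pi\preceq\Sigma(p)\preceq\Pi$. So there are $c_1,c_2>0$ with

$$
\dot E\le-c_1\|\dot z\|^2\le-c_2\|\nabla E\|\,\|\dot z\|.
$$

By [13, Theorem 2.2], a bounded $C^1$ curve converges if an analytic function satisfies $\dot E\le-c_2\|\nabla E\|\|\dot z\|$ along it and $\dot E=0$ implies $\dot z=0$. Thus $s$ and $p$ converge. The linear equation for $r$ then shows that $r$ converges, and the limit is an equilibrium.

By [14, Theorem 2], for a $C^1$ map with everywhere invertible derivative, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set. Applying this to the time-one map of (1), with Lemma A.1, proves the second claim.

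**(ii)** Write $\gamma=\gamma(p^*)$, $\tilde s=s-s^*$, $v=p-p^*$ and $\mathcal D=\mathcal D(p,p^*)=\beta v^\top(r-r^*)$. The $r$-gradient of $\mathrm{KL}(p^*\|p)$ is $\beta v$. With $Q=\beta\tilde s^\top A\tilde s$, we get

$$
\dot V=-Q+2\beta\lambda\,\tilde s^\top v-\mathcal D
\le-Q+2\sqrt{Q\,g\,v^\top Mv}-\mathcal D
\le-\big(1-\sqrt{g/\gamma}\big)(Q+\mathcal D).
$$

The rate follows from $Q\ge\beta\eta\|\tilde s\|^2$ and $\mathcal D\ge\mathrm{KL}(p^*\|p)$. A second equilibrium would have constant $V>0$, which is impossible.

Finally, $\sum_iv_i=0$ implies $\|v\|_\infty\le\|v\|_1/2$. Pinsker's inequality then gives $\mathcal D\ge\|v\|_1^2\ge2\|v\|^2$ for any two distributions, which proves the bound on $\gamma$. ∎

### B.2 Proof of Theorem 3.2

We use two lemmas. In the first, a vector is viewed as a random variable on $\{1,\dots,N\}$.

**Lemma B.1.** *Let $p\ne p'$ be stable fixed points and put $X=J(p'-p)$. There is a point $x$ on the segment $[p,p']$ such that $\nu=\Phi(x)$ satisfies*

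$$
0<\|X\|^2/\kappa\le\mathbb E_\nu(X-y)^2\le3\big(\mathbb E_\nu|X-y|\big)^2\qquad\text{for all }y\in\mathbb R.
$$

*Proof.* Put $v=p'-p$ and $\psi(t)=\ln\sum_jp_j\mathrm e^{tX_j}$. The derivatives of $\psi$ at $t$ are the cumulants of $X$ under $\Phi(p+tv)$. Both endpoints are fixed points, so

$$
\int_0^1\psi''(t)\,dt=X^\top(p'-p)=v^\top Jv .
$$

Stability gives $\psi''(0),\psi''(1)\le X^\top AX/g=v^\top Jv$. Hence $\psi''$ attains its maximum over $[0,1]$ at some interior point $t$. There,

$$
\psi''(t)\ge v^\top Jv\ge\|X\|^2/\kappa,\qquad\psi'''(t)=0,\qquad\psi''''(t)\le0 .
$$

Take $x=p+tv$ and $\sigma^2=\psi''(t)$. Under $\nu$, the variable $X$ has variance $\sigma^2$, third central moment zero, and fourth central moment at most $3\sigma^4$. For $Y=X-y$ with mean $m$,

$$
\mathbb EY^4\le3\sigma^4+6\sigma^2m^2+m^4\le3(\mathbb EY^2)^2 .
$$

Hölder's inequality $(\mathbb EY^2)^3\le(\mathbb E|Y|)^2\,\mathbb EY^4$ completes the proof. ∎

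**Lemma B.2.** *Put $n=(1+16/\eta^2)^{2/\eta}$. For large $g$,*

$$
\#\{j:\pi_j\ge\mathrm e^{-g/2}\}\le n\cdot\#\{i\ge1:\rho_i\le g^{-2}\}.
$$

*Proof.* Join distinct memories $j,k$ when $J_{jk}>g/4$. By the bound on row norms, this graph has degree at most $16/\eta^2$. Put $\phi_j=h_j+J_{jj}/2$, which is at most $g/(2\eta)$. By (2), $\pi_j\ge\mathrm e^{-g/2}$ implies $\phi_j\ge0$.

Suppose $\phi_j\ge0$ and $\rho_j>g^{-2}$. Since $\rho_j\le\sqrt2\,(1-\Phi(e_j)_j)$,

$$
\frac{g^{-2}}{\sqrt2}<\sum_{k\ne j}\exp(h_k+J_{jk}-h_j-J_{jj}).
$$

Here $h_j+J_{jj}\ge g/2$ and $\sum_k\mathrm e^{h_k}=1$. The non-neighbors of $j$ therefore contribute at most $\mathrm e^{-g/4}$ in total. For large $g$, some neighbor $k$ contributes at least $g^{-3}$. Its exponent equals

$$
\phi_k-\phi_j-\tfrac12(J_{jj}+J_{kk}-2J_{jk}),
$$

so (2) gives $\phi_k\ge\phi_j+g/2-3\ln g\ge\phi_j+g/4$.

This step can be repeated at most $2/\eta$ times. So every $j$ with $\phi_j\ge0$ lies within graph distance $2/\eta$ of some $i$ with $\rho_i\le g^{-2}$. A ball of that radius has at most $n$ vertices. ∎

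*Proof of Theorem 3.2.*

**(i)** The diagonal of $g\Sigma(p)\preceq A$ gives $p_i(1-p_i)\le1/g$. Thus $\min\{p_i,1-p_i\}\le2/g<1/3$ for every $i$, which determines the type.

Suppose two stable fixed points have the same type $i\ge1$, and apply Lemma B.1. The function $\ln\Phi(x)_i$ is concave, so $\nu_i>2/3$. Taking $y=X_i$ and using Cauchy–Schwarz,

$$
0<\mathbb E_\nu(X-X_i)^2\le3(1-\nu_i)\,\mathbb E_\nu(X-X_i)^2 ,
$$

a contradiction.

**(ii)** The hypothesis says $2\mathrm e\kappa\rho_a<1$. By (3) with $x'=e_a$, the map $\Phi$ sends the closed ball of radius $\mathrm e\rho_a$ around $e_a$ into itself. Brouwer's theorem gives a fixed point $p$ in this ball. By (4), $\|\Sigma(p)\|\le2\|p-e_a\|<1/\kappa$, so $p$ is an attractor. If $g\ge\eta$, these balls have radius less than $1/2$ and are disjoint.

**(iii)** All residuals are at most $\sqrt2$, so a large $C$ forces $g$ to be large. At most one residual is at most $C/g$. By Lemma B.2, at most $n$ memories have $\pi_j\ge\mathrm e^{-g/2}$.

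Put $K=\sqrt{4n+8}$. We claim that a stable fixed point of type $a$ satisfies

$$
\|p-e_a\|\le K/g. \tag{7}
$$

For $a\ge1$, this follows from $\|p-e_a\|\le\sqrt2(1-p_a)\le2\sqrt2/g$.

For $a=0$, we have $\|p\|^2\le2/g$, so (3) gives $\pi_j\ge p_j\mathrm e^{-2\sqrt g/\eta}$. Every $j$ with $p_j\ge g^{-2}$ therefore has $\pi_j\ge\mathrm e^{-g/2}$. These coordinates contribute at most $4n/g^2$ to $\|p\|^2$, and the others at most $g^{-2}$. This proves (7).

By (3) and (7), $g\rho_a\le K\mathrm e^{\sqrt2K/\eta}$. Choose $C$ at least this large. Then all stable fixed points have the same type $a$. If $a\ge1$, there is at most one by (i).

Suppose $a=0$ and there are two. Every $x$ between them has $\|x\|\le K/g$, so (3) gives $\|\Phi(x)\|=O(1/g)$. On the other hand, Lemma B.1 with $y=0$ gives

$$
\|X\|^2/\kappa\le3\|\nu\|^2\|X\|^2,\qquad\text{so}\qquad\|\nu\|^2\ge\frac{\eta}{3g}.
$$

These bounds are incompatible for large $g$. Existence and almost-everywhere convergence follow from Theorem 3.1(i). ∎

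### B.3 Proof of Theorem 3.3

Put $T^i(y)_j=w^i_j\exp((J^iy)_j)$ and $W_i=\sum_{j\ne i}w^i_j$. For $p\in\Delta$, let $p_{-i}$ omit coordinate $i$. Since $p-e_i=\sum_{k\ne i}p_k(e_k-e_i)$,

$$
\Phi(p)_j/\Phi(p)_i=T^i(p_{-i})_j .
$$

The entries of $J^i$ lie in $[\theta g,2\kappa]$. Each coordinate of $T^i$ is therefore increasing and convex, and

$$
\mathrm e\,\theta gW_i\le\chi_i\le2\mathrm e\,\kappa W_i . \tag{8}
$$

For the upper bound, take $y=w^i/(2\kappa W_i)$. For the lower bound, use $\max_jT^i(y)_j/y_j\ge W_i\,\mathrm e^{\theta g\|y\|_1}/\|y\|_1$.

**Step 1: if $i\ge1$ and $\chi_i<1$, there is an attractor with $1-p_i<1/(\theta g)$.**

Choose $y>0$ with $T^i(y)<y$ coordinatewise. The iterates of $T^i$ from $0$ increase to a fixed point $y^*$ with $0<y^*\le T^i(y)<y$. Let $F=\operatorname{diag}(y^*)J^i$ be the derivative of $T^i$ there. By convexity,

$$
F(y-y^*)\le T^i(y)-y^*<y-y^* .
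$$

So the positive matrix $F$ has spectral radius less than one. Since $Fy^*\ge\theta g\|y^*\|_1\,y^*$, we also get $\|y^*\|_1<1/(\theta g)$.

The set $\{p\in\Delta:p_{-i}\le y^*\}$ is $\Phi$-invariant, so it contains a fixed point $p$. By (4), $\Sigma(p)\preceq U\operatorname{diag}(y^*)U^\top$, where $U$ has columns $e_j-e_i$. Because $U^\top JU=J^i$, the norm $\|J^{1/2}\Sigma(p)J^{1/2}\|$ is at most the spectral radius of $F$. Hence $p$ is an attractor.

**Step 2: visible memories have small load.**

Call $i$ *visible* if $\pi_i\ge g^{-6}$, or if $p_i\ge g^{-6}$ at some fixed point $p$.

For $x\in\Delta\cup\{0\}$, the vector $e_i-x$ is a nonnegative combination of the vectors $e_i-e_a$, $a\ne i$, with total weight $1-x_i$. Acuteness gives $(e_i-e_j)^\top J(e_i-x)\ge\theta g(1-x_i)$ for $j\ne i$. Thus

$$
W_i\le\frac{1-\Phi(x)_i}{\Phi(x)_i}\,\mathrm e^{-\theta g(1-x_i)} .
$$

Taking $x=0$ and using (8), we find that for large $g$,

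$$
\pi_i\ge g^{-6}\quad\Longrightarrow\quad\chi_i<1. \tag{9}
$$

Now let $p$ be a fixed point with $z=1-p_i\le1-g^{-6}$. Testing $y=p_{-i}$ in the definition of $\chi_i$, and separately taking $x=p$ above, gives

$$
\chi_i\le\min\Big\{\frac1{1-z},\ \ 2\mathrm e\kappa\,\frac z{1-z}\,\mathrm e^{-\theta gz}\Big\}.
$$

Choose $K\ge1/\theta$ with $4\mathrm eK\mathrm e^{-\theta K}\le\eta$. There are three ranges of $z$.

- For $z\le K/g$, the first term is at most $1+2K/g$.
- For $K/g\le z\le1/2$, the second term is at most $1$.
- For $z>1/2$, the second term is at most $2\mathrm e\kappa g^6\mathrm e^{-\theta g/2}\le1$.

So every visible memory has $\chi_i\le1+2K/g$. We take $C\ge2K$.

**Step 3: proof of (i).**

By Step 2, at most one memory is visible. Suppose first that none is. Any two fixed points, with difference $v$, satisfy $\mathcal D(p',p)=v^\top Jv$. Then (6) gives $g^6\|v\|^2\le\kappa\|v\|^2$, so $v=0$.

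Now suppose that memory $1$ is visible. Then $\chi_0>1+C/g$. All other memories have $\pi_j<g^{-6}$, so

$$
\mathrm eJ_{11}\pi_1>1+C/g. \tag{10}
$$

Write a fixed point as $p=te_1+(1-t)\nu$, with $\nu\in\Delta$ and $\nu_1=0$. Suppose $1-t\ge g^{-2}$. Then $\|\nu\|_\infty\le g^{-4}$ and $\|\nu\|\le g^{-2}$, so

$$
(e_1-\nu)^\top Jp=tJ_{11}+O(1/g).
$$

Since $\pi_j\propto p_j\mathrm e^{-(Jp)_j}$, Jensen's inequality gives

$$
\pi_1\le\frac{\pi_1}{1-\pi_1}
=\frac{t\,\mathrm e^{-(Jp)_1}}{(1-t)\sum_j\nu_j\mathrm e^{-(Jp)_j}}
\le\frac t{1-t}\,\mathrm e^{-tJ_{11}+O(1/g)} .
$$

For $t\le1/2$, we have $1/(1-t)\le\mathrm e^{2t}$, so the right side is at most $(1+O(1/g))/(\mathrm e(J_{11}-2))$. For $t>1/2$, it is $O(g^2\mathrm e^{-g/2})$. Both bounds contradict (10) when $C$ and $g$ are large.

Every fixed point therefore has $1-p_1<g^{-2}$. By (4), it is stable of type $1$, so there is at most one by Theorem 3.2(i). In both cases, Theorem 3.1(i) gives existence and convergence.

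**Step 4: proof of (ii).**

If two memories have load less than one, Step 1 gives two attractors. Otherwise exactly one does, say memory $1$, and $\chi_0<1-C/g$. By (9), $\pi_j<g^{-6}$ for $j\ne1$. Also $\pi_1\le1/(\mathrm eJ_{11})$, so $\|\pi\|=O(1/g)$.

Consider the compact convex set

$$
\mathcal K=\{p\in\Delta:\ p_1\le1/J_{11},\ \ p_j\le g^{-5}\text{ for }j\ne1\},
$$

which contains $\pi$. For $p=te_1+w\in\mathcal K$ with $w_1=0$, we have $\|w\|\le g^{-5/2}$. Hence $\|Jp\|=O(1)$ and $(Jp)_1\le1+O(1/g)$. The softmax denominator satisfies

$$
\sum_k\pi_k\mathrm e^{(Jp)_k}\ge1+\pi^\top Jp\ge1-O(1/g).
$$

For large $C$, it follows that

$$
J_{11}\Phi(p)_1\le\chi_0\,(1+O(1/g))\le1-1/g,\qquad\Phi(p)_j=O(g^{-6})\quad(j\ne1).
$$

So $\mathcal K$ is invariant and contains a fixed point with $tJ_{11}\le1-1/g$. By (5), it is an attractor. It differs from the attractor near $e_1$ supplied by Step 1. ∎

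### B.4 Proofs of Theorem 3.4 and Corollary 3.5

Put $\ell_i=L_i+\ln L_i+1$. Since $1\le M_{ii}\le1/\eta$, we have $\eta L\le g_c\le2L$. Also $N\ge\mathrm e^L$ and $\rho_0\le\mathrm e^{-L/2}$. When $g\le4L$ and $L$ is large, Theorem 3.2(ii) and (3) therefore give an attractor $p^*$ with

$$
p^*_i\le\exp(-L_i+L^{-2})\qquad\text{for all }i. \tag{11}
$$

**Proof of (i).** Define $\|x\|_*^2=g_c\,x^\top Mx$. Let $y$ be a positive distribution, and put $v=y-p^*$ and $\mathcal D=\mathcal D(y,p^*)$. We will prove

$$
\|v\|_*\le(1+O(L^{-2}))\sqrt{\mathcal D}. \tag{12}
$$

This gives $\gamma(p^*)\ge g_c-O(1/L)$, and Theorem 3.1(ii) finishes the argument.

*Small coordinates.* Let $B=\{i:y_i>L^{-6}\}$ and let $S$ be its complement. Subscripts $B$ and $S$ denote restriction to these sets. By (6) and (11), $\mathcal D\ge L^6\|v_S\|^2$, so

$$
\|v_S\|_*^2=O(L^{-5})\,\mathcal D. \tag{13}
$$

This proves (12) if $B$ is empty. Otherwise put $t=y(B)$. We have $t<1$, because $|B|\le L^6<N$.

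*Lower bound on the divergence.* On $B$ we have $p_i^*\le\delta y_i$, where $\delta=2L^6\mathrm e^{-L}$. By (11), the coordinates in $B$ contribute at least

$$
(1-\delta)\sum_{i\in B}y_i\,(L_i+\ln y_i-L^{-2})
$$

to $\mathcal D$. By the log-sum inequality, those in $S$ contribute at least

$$
(t-p^*(B))\ln\frac{1-p^*(B)}{1-t}\ge(1-\delta)^2\,t\ln\frac1{1-t}.
$$

Here we used $p^*(B)\le\delta t$ and $\ln(1-\delta t)\ge\delta\ln(1-t)$. Since $L_i+\ln y_i\ge1$ on $B$, adding the two bounds gives

$$
\mathcal D\ge(1-O(L^{-2}))\,Q,\qquad Q=\sum_{i\in B}y_i\Big(L_i+\ln\frac{y_i}{1-t}\Big). \tag{14}
$$

*Large coordinates.* We claim that $Q\ge\|y_B\|_*^2$. Put $\nu=y_B/t$ and $\omega=\sum_i\nu_i(1-\nu_i)$. By (2) and $g_cM_{ii}\le\ell_i$,

$$
\|\nu\|_*^2=\sum_i\nu_i\|e_i\|_*^2-\tfrac12\sum_{i,j}\nu_i\nu_j\|e_i-e_j\|_*^2
\le\sum_i\nu_i\ell_i-\frac{g_c\,\omega}2. \tag{15}
$$

If $t\le1/2$, each bracket in $Q$ is at least $L_i-6\ln L\ge t\ell_i$, and the claim follows from (15).

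If $t>1/2$, put $z=1-t$. Then

$$
L_i+\ln\frac t{1-t}-t\ell_i=\big[zL_i-1-\ln(zL_i)\big]+\big[z(1+\ln L_i)+\ln(1-z)\big]\ge0,
$$

since both brackets are nonnegative. The function $\ln(1/x)/(1-x)$ decreases on $(0,1)$, and $\nu_i\ge L^{-6}$ on $B$. Hence $\ln\nu_i\ge-7(1-\nu_i)\ln L$ there, and

$$
Q\ge t^2\sum_i\nu_i\ell_i-7t\omega\ln L .
$$

For large $L$ we have $7\ln L\le tg_c/2$, so (15) proves the claim in this case too.

*Conclusion.* We have $\|y_B\|_*\ge\sqrt{g_c}\,L^{-6}$ and $\|p_B^*\|_*\le\sqrt{g_c/\eta}\,\delta$. Thus $\|p_B^*\|_*\le L^{-2}\|y_B\|_*$. Apply the triangle inequality to $v=y_B-p_B^*+v_S$. Together with (13), (14) and the claim, this gives (12).

**Proof of (ii).** Suppose first that $g>4L$. Then $L_j\le L+g/8\le g/2$ for all $j$. Since $N\ge\mathrm e^L>n$, Lemma B.2 gives two memories with residual at most $g^{-2}$. Theorem 3.2(ii) then gives two attractors.

Now let $g\le4L$. We need an attractor other than $p^*$. Choose $i$ to maximize $J_{ii}-\ell_i$, and call the maximum $m$. At an index $j$ attaining $g_c$, we have $J_{jj}-\ell_j=(g-g_c)M_{jj}$. Therefore $m\ge C(\ln L)/L$.

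Since $|\ell_j-\ell_i|\le2R$, the choice of $i$ gives $J_{jj}\le J_{ii}+2R$ for all $j$. By (2),

$$
J_{ij}-J_{ii}\le R-g/2\le-3g/8\qquad(j\ne i).
$$

Consider the compact convex set

$$
\mathcal K=\{p\in\Delta:\ 1-p_i\le1/J_{ii},\ \ p_j\le L^{-6}\text{ for }j\ne i\},
$$

which contains $e_i$. For $p=te_i+w\in\mathcal K$ with $w_i=0$, we have $\|w\|\le L^{-3}$ and $t\ge2/3$. So for $j\ne i$,

$$
\frac{\Phi(p)_j}{\Phi(p)_i}=\pi_j\exp\big(L_i+t(J_{ij}-J_{ii})+O(L^{-2})\big)\le2\mathrm e^{-g/8}\le L^{-6}.
$$

At most $\kappa^2L^2=O(L^4)$ indices have $J_{ij}>1/L$. Over the remaining indices, these ratios sum to at most

$$
\exp\big(L_i-J_{ii}+1+O(1/L)\big)=\frac{\mathrm e^{-m+O(1/L)}}{L_i}.
$$

Moreover,

$$
\frac{J_{ii}}{L_i}=1+\frac{\ln L_i+1+m}{L_i}\le\exp\Big(\frac m2+O\Big(\frac{\ln L}L\Big)\Big).
$$

For large $C$ and $L$, we conclude that

$$
J_{ii}\,(1-\Phi(p)_i)\le\exp\Big(-\frac m2+O\Big(\frac{\ln L}L\Big)\Big)+O\big(L^5\mathrm e^{-\eta L/8}\big)\le1-\frac1L .
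$$

Thus $\mathcal K$ is invariant and contains a fixed point with $(1-t)J_{ii}\le1-1/L$. The right side of (5) is then at most $1-1/L+O(L^{-2})<1$, so this point is an attractor. By (11), it differs from $p^*$. ∎

**Proof of Corollary 3.5.** Here constants may also depend on $\beta$ and the input bounds. Take $\eta=1-\alpha$. The identity

$$
MZ^\top=Z^\top\big((1-\alpha)I+\alpha ZZ^\top\big)^{-1}
$$

gives $\|Mu\|_\infty\le\|Pc\|/(1-\alpha)$. Also $\|b\|_\infty\le\|q\|$. Hence $R=O(1+\sqrt g)$, and $|L_i-\ln N|\le R$ for all $i$.

If $g\le3\ln N$, then $g_c\max_iM_{ii}=\ln N+O(\sqrt{\ln N})$. For large $N$, we also have $L\ge L_0$, and $R\le g/8$ whenever $g\ge g_c$. Theorem 3.4 gives both assertions.

If $g>3\ln N$, only the second assertion applies. In this case $L_i\le g/3+O(\sqrt g)\le g/2$ for all $i$. Lemma B.2 and Theorem 3.2(ii) give two attractors. ∎
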